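\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{asmp}{Assumption}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\Mh}{\widehat{\mathsf{M}}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\Lo}{\mathsf{L}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\At}{\widetilde{A}}
\newcommand{\As}{A^{\star}}
\newcommand{\Ts}{\Theta^{\star}}
\newcommand{\Th}{\widehat{\Theta}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\SG}{\pi^{\mathrm{SG}}}
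\DeclareMathOperator{\Regret}{Regret}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\title{The Limits of Sieving in the Stochastic Linear Bandit:\\ A Critical Rate and Matching Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimistic bandit algorithms often explore more than an experiment requires. The \emph{sieved greedy} (SG) algorithm of Hamidi and Bayati addresses this by interpolating between greedy and OFUL through a sieving rate $\alpha\in(0,1]$. Its known regret bounds are $O(d\sqrt T\log T/\alpha)$ in the worst case and $O(\log^2T)$ under margin and diversity conditions. We determine how far they can be improved. For i.i.d.\ action sets with diverse optimal actions and regular ties, we compute the exact coefficient of $\log^2T$ for every $\alpha$, including OFUL, and show that no other way of choosing from the sieve has a smaller one. The coefficient vanishes precisely when $\alpha$ is at most an explicit critical rate, and the regret is then $O(\log T)$. A slowly vanishing rate therefore gives logarithmic regret without any knowledge of the instance, provided that actions are bounded away from zero. No fixed rate does. In contrast, the worst-case bound is tight in $d$, $T$ and $\alpha$, logarithm included, with two actions per round. Finally, we construct a problem with a constant gap between extremal points on which greedy has zero regret, OFUL has regret $O(\log^2T)$, and SG has regret $\Omega(\sqrt T)$. The published gap-dependent bound for SG thus needs a correction.
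\end{abstract}

\noindent\textbf{Key words:} Stochastic Linear Bandit, Contextual Bandit, Sieved Greedy, Margin Condition, Regret Lower Bounds

\section{Introduction}

Each exploratory decision in an adaptive experiment gives somebody an option that the data do not favor. A decision-maker would like to make few such decisions while staying protected against settling on the wrong option. The stochastic linear bandit is a standard model of this tension. In each of $T$ rounds a policy selects a vector from a subset of $\mathbb R^d$ and observes a noisy linear reward. It is judged by its regret against the best available actions.

One line of work seeks protection against arbitrary action sets. Its best-known algorithm is OFUL \citep{abbasi2011}, which maximizes an upper confidence bound and has regret $O(d\sqrt T\log T)$.

A second line, started by \citet{gz2013}, assumes that the action sets are i.i.d., that near ties are rare (margin), and that optimal actions span the space (diversity). The minimax regret is then of order $\log T$, and forced sampling attains it if tuned to the instance \citep{gz2013,bb2020}. \citet{hb2020a} proved that OFUL has regret $O(\log^2T)$ here without such tuning. \citet{song2022} gave instances on which optimism does pay the second logarithm. They removed it by switching permanently to greedy at time $Cd\log T$, where $C$ must exceed an instance-dependent constant.

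\citet{hb2020a} also proposed a remedy for overexploration that keeps the worst-case protection. Their \emph{sieved greedy} (SG) algorithm discards the actions whose upper confidence bounds fall below a threshold governed by a rate $\alpha$, and acts greedily on the rest. It does well in their simulations. Yet none of its guarantees improves on those of OFUL, and its worst-case bound is larger by a factor $1/\alpha$. \emph{Does sieving ever reduce the order of the regret, and is its apparent cost real?}

\paragraph{Contributions.} We answer both questions affirmatively.
\begin{enumerate}
\item Our main result is a phase transition in $\alpha$ (Theorem~\ref{thm:main}). Under diversity and a regular form of the margin condition, the regret of SG is $(\mathsf C(\alpha)+o(1))\rho^2\log T$, where $\rho^2\asymp\log T$ is the squared confidence radius and $\mathsf C(\alpha)$ is an explicit integral over tied pairs of actions. The same expression is a lower bound for every policy that chooses from the sieve. There is a critical rate $\alpha_c$ such that SG has regret $\Theta(\log^2T)$ for $\alpha>\alpha_c$ and $O(\log T)$ for $\alpha\le\alpha_c$. Setting $\alpha=1$ gives the exact constant for OFUL, and identifies the instances on which OFUL has logarithmic regret.

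\item We identify, up to a factor $\log\log T$, the schedules $\alpha_T$ that give regret $O(\log T)$ on all such instances with actions bounded away from zero (Corollary~\ref{cor:schedule}). The rate must tend to zero, but no faster than about $(\log T)^{-1/2}$.

\item The worst-case regret of SG is $\Omega(d\sqrt T\log T/\alpha)$, which matches the known upper bound up to a universal constant (Theorem~\ref{thm:worst}). For action sets fixed in advance we prove $\Omega(d\sqrt{T\log T}/\alpha)$.

\item SG can be polynomially worse than both of the algorithms between which it interpolates (Theorem~\ref{thm:segment}). The example contradicts the gap-dependent bound for SG as stated by \citet{hb2020a}, and we explain how to repair that statement.
\end{enumerate}

\subsection{Other literature}

The closest work to our main result is \citet{song2022}, whose lower bound gives the order $d^2\log^2T$ for LinUCB on specific instances. We obtain the leading constant on a general class of instances and for all sieved policies. Unlike them, we do not track the dimension in our $O(\log T)$ bound. Precise asymptotics for optimism with small gaps appear in \citet{kalvit2021} and \citet{liu2026}. \citet{kannan2018} and \citet{bbk2021} give conditions under which greedy needs no exploration. Our assumptions allow greedy to fail (Proposition~\ref{prop:small}). \citet{bbk2021} and \citet{luo2023} protect greedy by switching to another algorithm when a data-driven test fails.

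The proof of Theorem~\ref{thm:worst} adapts three earlier ideas to the sieve. \citet{lattimore2023} showed that adaptive covariates can make the squared self-normalized error of least squares as large as $d\log T$. \citet{hb2020b} used an algorithm's own choices to accumulate bias over many small blocks. \citet{li2019} showed that actions of geometrically growing length saturate the elliptical potential lemma. For other uses of potentials different from the log-determinant, such as the trace in our Lemma~\ref{lem:expansion}, see \citet{carpentier2020} and \citet{benyahmed2026}.

\subsection{Organization}

Section~\ref{sec:setting} sets up the model, and Section~\ref{sec:round} analyzes a single round of SG. Sections~\ref{sec:worst} and~\ref{sec:segment} contain the worst-case constructions. Section~\ref{sec:critical} establishes the phase transition, with two lemmas proved in Appendix~\ref{sec:proofs}.

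\section{Problem Formulation and Notation}\label{sec:setting}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|A\|_\Sigma=\sqrt{A^\top\Sigma A}$, $x_+=\max\{x,0\}$, and $\ee_1,\dots,\ee_d$ for the standard basis. The parameter $\Ts\in\mathbb R^d$ is fixed, with $\|\Ts\|\le1$, and $\M(A)=\langle\Ts,A\rangle$. The horizon is $T\ge2$.

In round $t$ the environment offers a nonempty compact subset $\cA_t$ of the unit ball, which may depend on the past. The policy selects $\At_t\in\cA_t$ and observes $Y_t=\M(\At_t)+\varepsilon_t$, where $\varepsilon_t$ is a fresh standard normal variable. If $\As_t$ maximizes $\M$ over $\cA_t$, then
\[
r_t=\M(\As_t)-\M(\At_t)\in[0,2],\qquad \Regret(T,\pi)=\sum_{t=1}^T\E[r_t].
\]
The statistics available at the start of round $t$ are
\[
V_t=I+\sum_{s<t}\At_s\At_s^\top,\qquad \Sigma_t=V_t^{-1},\qquad \Th_t=\Sigma_t\sum_{s<t}\At_sY_s .
\]
We use the confidence radius of \citet{hb2020a}, with all scale parameters equal to one:
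\[
\rho=\rho_0+\sqrt{7\log T},\qquad \rho_0=1+\sqrt{d\log(1+T/d)+7\log T}.
\]
The estimated reward and the \emph{width} of an action are $\Mh_t(A)=\langle\Th_t,A\rangle$ and $\W_t(A)=\rho\|A\|_{\Sigma_t}$. The confidence bounds are $\U_t=\Mh_t+\W_t$ and $\Lo_t=\Mh_t-\W_t$, and the \emph{baseline} is $\B_t=\max_{\cA_t}\Lo_t$.

\begin{defn}[Sieved policies]
The \emph{sieve} with rate $\alpha\in(0,1]$ is
\[
\Big\{A\in\cA_t:\ \U_t(A)\ge(1-\alpha)\B_t+\alpha\max_{\cA_t}\U_t\Big\}.
\]
A possibly randomized policy is \emph{$\alpha$-sieved} if it always selects from this set. SG, denoted by $\SG$, selects a maximizer of $\Mh_t$ over the sieve, with ties broken arbitrarily. Throughout,
\[
\kappa=2/\alpha-1\ge1.
\]
\end{defn}

For $\alpha=1$, SG is OFUL. An action is \emph{greedy} if it maximizes $\Mh_t$ over all of $\cA_t$.

\paragraph{Known bounds.} \citet[Section 6.5]{hb2020a} give the two bounds
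\begin{equation}\label{eq:known}
\Regret(T,\SG)=O\Big(\frac{d\sqrt T\log T}{\alpha}\Big),\qquad
\Regret(T,\SG)=O\Big(\frac{d^2\log^2T}{\alpha^2\delta}\Big).
\end{equation}
The second is stated for problems whose \emph{extremal gap} always exceeds $\delta$. This gap is the difference between the best mean reward and the next best value taken on the extremal points of $\cA_t$. It is infinite for a singleton.

We use two results of \citet[Theorem 2 and Lemmas 10--11]{abbasi2011}, valid for every policy. Let $\beta_t=\|\Th_t-\Ts\|_{V_t}$. For each $x>0$, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:conf}
\beta_t\le1+\sqrt{2x+d\log(1+t/d)}\quad\text{for all }t.
\end{equation}
Also, on every sample path,
\begin{equation}\label{eq:ell}
\sum_{s\le t}\|\At_s\|_{\Sigma_s}^2\le2d\log(1+t/d).
\end{equation}
By \eqref{eq:conf}, the event $\mathcal E=\{\beta_t\le\rho_0\text{ for all }t\le T\}$ has probability at least $1-T^{-7/2}$. On $\mathcal E$, the Cauchy--Schwarz inequality gives, for all $A$ and $t\le T$,
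\begin{equation}\label{eq:slack}
\Lo_t(A)\le\M(A),\qquad \U_t(A)\ge\M(A)+(\rho-\rho_0)\|A\|_{\Sigma_t}.
\end{equation}

\section{One Round of the Sieve}\label{sec:round}

OFUL can abandon the greedy action as soon as a competitor is wider. The next lemma shows that SG requires one action to be wider than another by the \emph{factor} $\kappa$. We omit the subscript $t$.

\begin{lem}\label{lem:round}
Let $A^g$, $A^u$ and $A^l$ maximize $\Mh$, $\U$ and $\Lo$ over $\cA$, respectively, and let $\At$ be the action of SG.
\begin{enumerate}
\item[(a)] $\Mh(A^g)-\Mh(\At)\le\big(\W(A^u)-\kappa\W(A^l)\big)_+$.
\item[(b)] If $A^g$ is the only greedy action, then $\W(\At)\ge\W(A^g)$.
\item[(c)] If $\W(A^g)\ge\alpha\max_{\cA}\W$, then $\At$ is greedy.
\item[(d)] If $\cA=\{A^g,A\}$, then $A^g$ is outside the sieve if and only if $\Mh(A^g)-\Mh(A)<\W(A)-\kappa\W(A^g)$.
\end{enumerate}
\end{lem}

\begin{proof}
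Let $\tau=(1-\alpha)\Lo(A^l)+\alpha\U(A^u)$ be the threshold. Parts (a) and (b) are immediate if $A^g$ is in the sieve, so suppose that $\U(A^g)<\tau$.

From $\Lo(A^l)\ge\Lo(A^g)$ and $\Mh(A^l)\le\Mh(A^g)$ we get $\W(A^l)\le\W(A^g)$. Therefore
\[
\Mh(A^g)+\W(A^l)<\tau\le(1-\alpha)\big(\Mh(A^g)-\W(A^l)\big)+\alpha\big(\Mh(A^u)+\W(A^u)\big).
\]
This rearranges to $\Mh(A^g)-\Mh(A^u)<\W(A^u)-\kappa\W(A^l)$. Since $A^u$ is in the sieve, $\Mh(\At)\ge\Mh(A^u)$, and (a) follows. Part (b) follows from $\U(\At)\ge\tau>\U(A^g)$ and $\Mh(\At)\le\Mh(A^g)$.

Under the hypothesis of (c), $\tau\le\Mh(A^g)+\alpha\W(A^u)\le\U(A^g)$, so $A^g$ is in the sieve.

In (d), each of the two conditions implies $\U(A)>\U(A^g)$, and hence $\W(A)>\W(A^g)$. Under either one, therefore, $A^u=A$ and $A^l=A^g$. The inequality $\U(A^g)<\tau$ then rearranges to the stated one.
\end{proof}

\section{Worst-Case Lower Bounds}\label{sec:worst}

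In this section we show that the dependence on $d$, $T$, $\alpha$ and $\delta$ in \eqref{eq:known} cannot be improved. The letters $c$ and $C$ denote positive universal constants.

\begin{thm}[Cost of sieving]\label{thm:worst}
There are universal constants $c,T_0>0$ such that the following hold for $d\ge5$, $T\ge T_0$ and $\alpha\in(0,1]$.
\begin{enumerate}
\item[(a)] If $\frac{d\log T}{\alpha\sqrt T}\le\delta\le T^{-1/4}$, there is an environment with at most two actions per round for which
\[
\Regret(T,\SG)\ge c\,\frac{d^2\log^2T}{\alpha^2\delta}.
\]
\item[(b)] If $\frac{d\sqrt{\log T}}{\alpha\sqrt T}\le\delta\le T^{-1/4}$, there is a deterministic sequence of action sets, each of size at most three, for which $\Regret(T,\SG)\ge c\,d^2\log T/(\alpha^2\delta)$.
\end{enumerate}
In both cases all actions are extremal and every suboptimal action has regret exactly $\delta$.
\end{thm}

\begin{rem}
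When $\alpha\ge dT^{-1/4}\log T$, the smallest admissible $\delta$ gives $c\,d\sqrt T\log T/\alpha$ in (a) and $c\,d\sqrt{T\log T}/\alpha$ in (b).
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
We first make least squares underestimate a good action. We then offer it alongside worthless actions that are just wide enough to pass the sieve.

Let $\Lambda=d\log T$ in case (a) and $\Lambda=d$ in case (b). The hypotheses give
\begin{equation}\label{eq:range}
d\le\Lambda\le T^{1/4},\qquad T\ge\frac{\Lambda d\log T}{\alpha^2\delta^2}.
\end{equation}
Put $\Ts=\ee_1$, $n=\lfloor\sqrt T\rfloor$ and $m=\lfloor(d-1)/2\rfloor$, so that $m-1\ge d/6$. Let $E_1$ and $E_2$ be spanned by disjoint sets of $m$ basis vectors other than $\ee_1$. Rewards in these subspaces are pure noise.

\emph{Stage 1.} Offer $\{\ee_1\}$ for $n$ rounds. With probability at least $1/2$, the estimate of the first coordinate is then less than $1$.

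\emph{Stage 2.} This stage lasts at most $n$ rounds and uses only $E_1$. With probability at least $c$, whatever happened in Stage 1, it ends with a vector $v\in E_1$ such that
\begin{equation}\label{eq:bias}
\langle\Th,v\rangle\le-1,\qquad \|v\|_\Sigma^2\le C/\Lambda,\qquad \delta\|v\|\le1/2 .
\end{equation}

In case (a), restrict $V$, $\Sigma$ and $\Th$ to $E_1$, and let $S=V\Th$ and $Q=S^\top\Sigma S$. After $s$ rounds of the stage, $\tr V\le m+s$. Among $m-1$ orthonormal vectors of $E_1$ orthogonal to $\Th$, some $y$ therefore has $y^\top Vy\le(m+s)/(m-1)$. It follows that $\|y\|_\Sigma^2\ge q_s:=(m-1)/(m+s)$. Shrink $y$ until equality holds, and offer $\{y\}$. Let $Z_s$ be the resulting standard normal reward. Since $y^\top\Sigma S=0$, the Sherman--Morrison formula shows that $Q$ increases by
\[
q_sZ_s^2-\frac{q_s^2Z_s^2}{1+q_s}=\frac{m-1}{2m-1+s}\,Z_s^2 .
\]
After $n$ rounds, $Q$ is a sum of independent $\chi^2_1$ variables with deterministic weights. Hence $\E Q^2\le3(\E Q)^2$ and
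\[
\E Q\ge(m-1)\log\Big(1+\frac n{2m-1}\Big)\ge\frac d6\log\frac{\sqrt T}d\ge\frac\Lambda{24}.
\]
By the Paley--Zygmund inequality, $Q\ge\Lambda/48$ with probability at least $1/12$. On this event $v=-S/Q$ has $\langle\Th,v\rangle=-1$, $\|v\|_\Sigma^2=1/Q$ and $\delta^2\|v\|^2\le\delta^2(n+1)/Q\le2/Q$. This gives \eqref{eq:bias} when $T_0$ is large. If the event fails, offer $\{0\}$ until the end.

In case (b), form $k=\lfloor m/2\rfloor\ge d/8$ disjoint pairs of basis vectors of $E_1$. For each pair offer $\{\ee_i\}$, then $\{\ee_j\}$, then $\{\ee_i,\ee_j\}$. In the third round the two widths are equal, so SG is greedy by Lemma~\ref{lem:round}(c). If $Z_1,Z_2,Z_3$ are the three rewards, the two estimated coordinates then sum to
\[
\tfrac12\min\{Z_1,Z_2\}+\tfrac13\big(\max\{Z_1,Z_2\}+Z_3\big).
\]
These $k$ sums are i.i.d.\ with mean $-1/(6\sqrt\pi)<-1/20$. The probability that their total is at most $-k/20$ is positive for every $k$ and tends to one, so it is at least a universal constant. On this event \eqref{eq:bias} holds for the deterministic vector $v$ whose $2k$ paired coordinates equal $20/k$ and whose other coordinates vanish, because $\|v\|_\Sigma^2\le\|v\|^2=800/k$.

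\emph{Stage 3.} Let $x=\delta(\ee_1+v)$, so that $\|x\|\le1$ and $\M(x)=\delta$. If both earlier stages succeed, then \eqref{eq:range} and \eqref{eq:bias} give
\[
\Mh(x)<0,\qquad \|x\|_\Sigma^2=\delta^2\Big(\frac1{n+1}+\|v\|_\Sigma^2\Big)\le\frac{C_1\delta^2}{\Lambda}
\]
for a universal $C_1$. Set $q=C_1\alpha^2\delta^2/\Lambda$, which is at most $T^{-1/4}$ when $T_0$ is large. Take the basis vectors $\ee_j$ of $E_2$ in turn. For $i=0,1,\dots$, as long as $q(1+q)^i\le1$, let $y=\sqrt{q(1+q)^i}\,\ee_j$. In case (b) offer $\{x,y,-y\}$. In case (a) offer $x$ together with one of $\pm y$ whose estimated reward is nonnegative. When $E_2$ is exhausted, offer $\{0\}$.

Suppose that both earlier stages succeeded and that SG has not yet played $x$. Then $\Mh(x)$ and $\W(x)$ are unchanged, and $\ee_j$ is an eigenvector of $V$ with eigenvalue $(1+q)^i$. Thus $\W(\pm y)=\rho\sqrt q\ge\alpha\W(x)$. As $x$ is not greedy, Lemma~\ref{lem:round}(c) shows that SG avoids it again and loses $\delta$.

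Each coordinate of $E_2$ supplies at least $\log(1/q)/q$ rounds, so together they supply at least $m\log T/(4q)\ge c\Lambda d\log T/(\alpha\delta)^2$. At least $T/2$ rounds remain after Stage 2. By \eqref{eq:range}, SG therefore loses $\delta$ in at least $c\Lambda d\log T/(\alpha\delta)^2$ rounds, with probability at least $c$.
\end{proof}

\section{An Example Where SG Is Worse Than Greedy and OFUL}\label{sec:segment}

The extremal gap suits policies that maximize a convex function of the action. SG maximizes a linear function over the complement of a convex set, so it can stop in the interior of a segment. A step of length $s$ away from the best endpoint costs order $s$ and yields information of order only $s^2$. The next result exploits this.

\begin{thm}\label{thm:segment}
There is a universal $T_0$ with the following property. For every $\alpha\in(0,1)$ and $T\ge\max\{T_0,4/\alpha^2\}$, there is an environment in dimension two, with extremal gap always at least $1/4$, in which greedy has zero regret, OFUL has regret $O(\log^2T)$, and
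\[
\Regret(T,\SG)\ge\sqrt T/21 .
\]
\end{thm}

\begin{rem}
The second bound in \eqref{eq:known} is thus false for the extremal gap. Its proof uses the premise that the policy selects only extremal points. The proof goes through if SG is run on the extremal points of $\cA_t$, or if the gap is measured over all actions. The first bound in \eqref{eq:known} is unaffected.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:segment}]
Let $\Ts=-\ee_1$ and $b(z)=(1/2,z)$ for $z\in[0,1/2]$, so that $\M(b(z))=-1/2$. Put $u=(1-\alpha)/(2\alpha\sqrt T)\le(1-\alpha)/4$. In the first $n=\lceil16\rho^2\rceil$ rounds, offer $\{\ee_1\}$.

In each later round, look for the smallest $z$ with $\U_t(b(z))=u$, and write $b=b(z)$ and $\ell=-\Lo_t(b)$. If such a $z$ exists and $\ell\ge1/2$, offer the segment
\[
\{yb:\ s\le y\le1\},\qquad s=\frac{\alpha u}{2u+(1-\alpha)\ell}\le\frac1{\sqrt T}.
\]
Otherwise offer $\{0\}$. The best point of the segment is $sb$, and its extremal gap is $(1-s)/2\ge1/4$.

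Consider a round in which a segment is offered. Since $\Mh_t(b)=(u-\ell)/2<0$, greedy plays $sb$ and has no regret. OFUL plays $b$, whose width is $(u+\ell)/2\ge1/4$. By \eqref{eq:ell}, this can happen at most $64\rho^2\log(1+T/2)$ times. For SG we have $\U_t(yb)=yu$ and $\B_t=-s\ell$, so the threshold of the sieve is $\alpha u-(1-\alpha)s\ell=2su$. Hence SG plays $2sb$ and loses $s/2$.

We claim that under SG, on $\mathcal E$, a segment is offered in every round $t>n$. First, $\W_t(b(0))\le\rho/(2\sqrt n)\le1/8$, so $\U_t(b(0))\le-1/4$. Next, the second coordinate of every action played is at most $T^{-1/2}$, so $\ee_2^\top V_t\ee_2\le2$. The Cauchy--Schwarz inequality then gives $\|b(1/2)\|_{\Sigma_t}\ge1/\sqrt8$. By \eqref{eq:slack},
\[
\U_t(b(1/2))\ge-1/2+\sqrt{7\log T/8}>u.
\]
The required $z$ exists by continuity, and $\ell\ge1/2$ by \eqref{eq:slack}. This proves the claim.

It remains to bound $s$ from below on $\mathcal E$. For large $T$ we have $\rho-\rho_0\ge\rho/3$, so \eqref{eq:slack} gives $u\ge-1/2+\W_t(b)/3$. Thus $\ell\le2\W_t(b)\le9/2$, and
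\[
s\ge\frac{\alpha u}{5(1-\alpha)}=\frac1{10\sqrt T}.
\]
The regret of SG is at least $(1-T^{-7/2})(T-n)/(20\sqrt T)$, which exceeds $\sqrt T/21$ for large $T$.
\end{proof}

\section{Sharp Bounds under Margin and Diversity Conditions}\label{sec:critical}

We now fix an instance and let $T$ grow. In particular $d$ is fixed, and $\rho^2\sim(\sqrt{d+7}+\sqrt7)^2\log T$.

\subsection{The critical sieving rate}

Let the sets $\cA_t$ be i.i.d.\ copies of a finite random set $\cA$ with at least two elements, each independent of the past. Let $\As$ and $A'$ be the best and second-best actions of $\cA$. Let $\Delta$ and $\Delta'$ be the regrets of its second-best and third-best actions, with $\Delta'=\infty$ if $|\cA|=2$. All actions count here, whether extremal or not. An action is \emph{$z$-optimal} if its regret is at most $z$.

\begin{asmp}[Diversity]\label{as:div}
The matrix $H=\E[\As(\As)^\top]$ has smallest eigenvalue $\upsilon>0$.
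\end{asmp}

An exact constant requires a description of the near ties as well as a bound on their probability.

\begin{asmp}[Regular ties]\label{as:ties}
There are a finite nonzero measure $\nu$ on pairs of actions and a constant $c_1$ such that:
\begin{enumerate}
\item[(i)] $z^{-1}\PP\big(\Delta\le z,\ (\As,A')\in\cdot\,\big)$ converges weakly to $\nu$ as $z\downarrow0$;
\item[(ii)] $\PP(\Delta'\le z)=o(z)$ as $z\downarrow0$;
\item[(iii)] almost surely, for all $z>0$, every ordered pair of distinct $z$-optimal actions is within distance $c_1z$ of $\supp\nu$.
\end{enumerate}
\end{asmp}

Part (i) implies the usual margin condition: $\PP(\Delta\le z)\le c_0z$ for some $c_0$ and all $z\ge0$. Since $0<r_t\le y$ implies $\Delta_t\le y$, every $y\ge0$ determined before $\cA_t$ is drawn satisfies
\begin{equation}\label{eq:margin}
\E\big[r_t\,\II(r_t\le y)\mid\text{past}\big]\le c_0y^2 .
\end{equation}
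Given the margin condition, Assumption~\ref{as:div} is the diversity condition of \citet{hb2020a} when their near-optimal space is all of $\mathbb R^d$. We do not treat groups of actions that are never optimal.

\begin{defn}[Critical rate]
Let $\omega(A)=\|A\|_{H^{-1}}$, and define
\[
\mathsf C(\alpha)=\frac12\int\Big(\omega(b)-\big(\tfrac2\alpha-1\big)\,\omega(a)\Big)_+^2\,\nu(da,db).
\]
Let $\kappa_c$ be the least $x\ge1$ such that $\omega(b)\le x\,\omega(a)$ for all $(a,b)\in\supp\nu$, with $\kappa_c=\infty$ if there is none. The \emph{critical rate} is $\alpha_c=2/(1+\kappa_c)$.
\end{defn}

The integrand is continuous, so $\mathsf C(\alpha)>0$ exactly when $\alpha>\alpha_c$.

\begin{thm}[Phase transition]\label{thm:main}
Let Assumptions~\ref{as:div} and~\ref{as:ties} hold.
\begin{enumerate}
\item[(a)] Suppose that $\alpha_T\to\alpha\in(0,1]$. For any $\alpha_T$-sieved policies $\pi_T$, and for SG with rate $\alpha_T$,
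\[
\liminf_{T\to\infty}\frac{\Regret(T,\pi_T)}{\rho^2\log T}\ \ge\ \mathsf C(\alpha)\ =\ \lim_{T\to\infty}\frac{\Regret(T,\SG)}{\rho^2\log T}.
\]
\item[(b)] There is a constant $C$, depending only on the instance, such that for all $T\ge2$ and $0<\alpha\le\alpha_c$,
\[
\Regret(T,\SG)\le C\big(\log T+\alpha^{-2}\log^2(e/\alpha)\big).
\]
\end{enumerate}
In particular, for fixed $\alpha$ the regret of SG is $\Theta(\log^2T)$ if $\alpha>\alpha_c$ and $O(\log T)$ if $\alpha\le\alpha_c$.
\end{thm}

\begin{rem}[OFUL]
The coefficient for OFUL is $\mathsf C(1)=\frac12\int(\omega(b)-\omega(a))_+^2\,d\nu$. Its regret is $O(\log T)$ if this integral vanishes, and $\Theta(\log^2T)$ otherwise. Since $\mathsf C$ is nondecreasing, sieving never increases the coefficient.
\end{rem}

\begin{rem}[Other sieved policies]
\citet{hb2020a} anticipated that SG would do better in practice than sieved versions of Thompson sampling and OFUL. Part (a) shows that no selection rule improves on its $\log^2T$ coefficient. This includes rules that know $\Ts$.
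\end{rem}

\begin{exmp}[Two treatments and one covariate]\label{ex:two}
Let $X$ be uniform on $[0,1]$, let $\phi(X)=(1,X)/\sqrt2$, and let $\cA=\{(\phi(X),0),(0,\phi(X))\}\subset\mathbb R^4$. For $p\in(0,1/2]$ take $\Ts=(0,0,p,-1)/\sqrt2$. The second treatment is best when $X<p$, and $\Delta=|X-p|/2$. Both assumptions hold, and $\nu$ gives mass $2$ to each ordering of the pair offered at $X=p$.

On an interval of length $L$, the orthonormal polynomials of degrees zero and one have squares $1/L$ and $3/L$ at an endpoint. The two tied actions therefore have $\omega^2=4/(1-p)$ and $\omega^2=4/p$. Hence
\[
\mathsf C(\alpha)=4\Big(\frac1{\sqrt p}-\frac{2/\alpha-1}{\sqrt{1-p}}\Big)_+^2,\qquad
\alpha_c=\frac{2\sqrt p}{\sqrt p+\sqrt{1-p}} .
\]
OFUL has logarithmic regret only when $p=1/2$. The rates $0.8$, $0.5$ and $0.2$ simulated by \citet{hb2020a} give logarithmic regret exactly when $p$ is at least $4/13$, $1/10$ and $1/82$, respectively.
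\end{exmp}

The proof of Theorem~\ref{thm:main} rests on two lemmas, which hold under both assumptions for every $\alpha$-sieved policy. From here on, constants may depend on the instance but not on $t$ or $T$. \emph{For SG the constants in the lemmas do not depend on $\alpha$.} For other sieved policies they may depend on a positive lower bound for $\alpha$. Write $h_t=\rho/\sqrt t$.

The first lemma is a version of the linear expansion property of \citet{hb2020a} whose starting time does not grow with $\rho$.

\begin{lem}[Linear expansion]\label{lem:expansion}
There are constants $K,c_2,C>0$ such that, with $t_\alpha=\lceil K\alpha^{-2}\log^2(e/\alpha)\rceil$, the event $\cG_t=\{\beta_t\le\rho,\ V_t\succeq c_2tI\}$ satisfies $\PP(\cG_t^c)\le Ct^{-3}$ for $t_\alpha\le t\le T$.
\end{lem}

\begin{lem}[Limiting widths]\label{lem:widths}
There are constants $C_2,C$ and random variables $\eta_t\ge0$, determined before $\cA_t$ is drawn, such that the following hold.
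\begin{enumerate}
\item[(a)] On $\cG_t$, every $A\in\cA_t$ with $\U_t(A)\ge\B_t$ is $C_2h_t$-optimal. This includes every action in the sieve.
\item[(b)] On $\cG_t$, $|\Mh_t(A)-\M(A)|+|\W_t(A)-h_t\omega(A)|\le\eta_t$ whenever $\|A\|\le1$.
\item[(c)] With $t_0=t_\alpha+\lceil\rho^2\rceil$, we have $\sum_{t=t_0}^T\E[\eta_t^2]\le C\log T$.
\end{enumerate}
\end{lem}

Both lemmas are proved in Appendix~\ref{sec:proofs}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part (b).} Here $\kappa\ge\kappa_c$ and $\kappa_c<\infty$. Work on $\cG_t$. The actions $A^u$ and $A^l$ of Lemma~\ref{lem:round} both satisfy $\U_t\ge\B_t$, so they are $C_2h_t$-optimal. Since $\omega$ is Lipschitz, Assumption~\ref{as:ties}(iii) gives
\[
\omega(A^u)\le\kappa_c\,\omega(A^l)+Ch_t .
\]
This also holds if the two actions coincide, because $\kappa_c\ge1$. Lemmas~\ref{lem:round}(a) and~\ref{lem:widths}(b) now yield
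\[
r_t\le2\eta_t+\big(\W_t(A^u)-\kappa_c\W_t(A^l)\big)_+\le C(\eta_t+h_t^2).
\]
By \eqref{eq:margin},
\[
\Regret(T,\SG)\le2t_0+\sum_{t=t_0}^T\Big(2\PP(\cG_t^c)+C\,\E[\eta_t^2]+C\frac{\rho^4}{t^2}\Big)\le C(t_\alpha+\rho^2+\log T).
\]
Since $\rho^2\le C\log T$, this is the claimed bound.

\emph{Part (a).} Constants may now depend on $\alpha$. Let $\kappa_T=2/\alpha_T-1$ and $f(a,b)=(\omega(b)-\kappa\omega(a))_+$. Write $F=f(\As,A')$, and let $F_t$ be its value in round $t$. Fix $\gamma\in(0,1)$ and define
\[
\mathcal H_t=\cG_t\cap\{\eta_t\le\gamma h_t\}.
\]
This event is independent of $\cA_t$. Since $h_t\le1$ for $t\ge t_0$, the two lemmas and Markov's inequality give
\begin{equation}\label{eq:rare}
\sum_{t=t_0}^Th_t^2\,\PP(\mathcal H_t^c)\le C\gamma^{-2}\log T .
\end{equation}
On $\cG_t$ the conditional expected regret is at most $Ch_t^2$, by Lemma~\ref{lem:widths}(a) and \eqref{eq:margin}. Hence also
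\begin{equation}\label{eq:rare2}
\sum_{t=t_0}^T\E\big[r_t\,\II(\mathcal H_t^c)\big]\le C\gamma^{-2}\log T .
\end{equation}

Consider a round in which $\mathcal H_t$ holds and $\Delta'_t>C_2h_t$. No action other than $\As_t$ and $A'_t$ has $\U_t\ge\B_t$. Deleting the other actions therefore changes neither the baseline, nor the largest upper confidence bound, nor the sieve. If $\Delta_t>2\gamma h_t$, then $\As_t$ is the only greedy action. By Lemma~\ref{lem:round}(d), it is outside the sieve exactly when
\[
\Mh_t(\As_t)-\Mh_t(A'_t)<\W_t(A'_t)-\kappa_T\W_t(\As_t).
\]
The left side is within $2\gamma h_t$ of $\Delta_t$. Once $|\kappa_T-\kappa|\le\gamma$, the right side is within $C\gamma h_t$ of $h_t(\omega(A'_t)-\kappa\omega(\As_t))$. So there is a constant $C_3\ge2$ such that, with $\gamma'=C_3\gamma$, in these rounds
\begin{align}
r_t&\ge\Delta_t\,\II\big(\gamma'h_t<\Delta_t<(F_t-\gamma')h_t\big)&&\text{for every sieved policy},\label{eq:low}\\
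r_t&\le\Delta_t\,\II\big(\Delta_t\le(F_t+\gamma')h_t\big)&&\text{for SG}.\label{eq:up}
\end{align}

We next average over the action set. Fix $R>\gamma'+\max f$, where the maximum is over pairs in the unit ball. By Assumption~\ref{as:ties}(i), for every $y>0$ the measure $h^{-1}\PP(\Delta/h\le y,\ (\As,A')\in\cdot\,)$ converges weakly to $y\nu$ as $h\downarrow0$. Thus $h^{-1}$ times the law of $(\Delta/h,\As,A')$, restricted to $\Delta/h\le R$, converges weakly to the product of Lebesgue measure on $[0,R]$ and $\nu$. Graphs of functions of $(a,b)$ are null for this product. Therefore
\begin{align*}
h^{-2}\,\E\big[\Delta\,\II(\gamma'h<\Delta<(F-\gamma')h)\big]&\longrightarrow\int\!\!\int_0^R y\,\II(\gamma'<y<f-\gamma')\,dy\,d\nu,\\
h^{-2}\,\E\big[\Delta\,\II(\Delta\le(F+\gamma')h)\big]&\longrightarrow\frac12\int(f+\gamma')^2\,d\nu .
\end{align*}
Both limits are within $C\gamma$ of $\mathsf C(\alpha)$.

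On $\mathcal H_t$, both sides of \eqref{eq:low} and \eqref{eq:up} are at most $Ch_t$. By Assumption~\ref{as:ties}(ii), the excluded event $\Delta'_t\le C_2h_t$ changes their conditional expectations by $o(h_t^2)$. Hence there is $\bar h>0$, depending on $\gamma$ but not on $T$, such that on $\mathcal H_t$, whenever $h_t\le\bar h$,
\begin{align*}
\E[r_t\mid\text{past}]&\ge(\mathsf C(\alpha)-C\gamma)\,h_t^2&&\text{for every sieved policy},\\
\E[r_t\mid\text{past}]&\le(\mathsf C(\alpha)+C\gamma)\,h_t^2&&\text{for SG}.
\end{align*}
For fixed $\gamma$, only $O(\log T)$ rounds have $t<t_0$ or $h_t>\bar h$. Over the remaining rounds, $\sum_th_t^2=(1+o(1))\rho^2\log T$. The quantities in \eqref{eq:rare} and \eqref{eq:rare2} are $o(\rho^2\log T)$. Summing over $t$, letting $T\to\infty$ and then $\gamma\to0$ proves (a).
\end{proof}

\subsection{Choosing the rate without knowing the instance}

Example~\ref{ex:two} shows that $\alpha_c$ can be arbitrarily small, which suggests letting $\alpha$ decrease with the horizon. The next result limits how fast it may do so. It also shows that the term $\alpha^{-2}$ in Theorem~\ref{thm:main}(b) is necessary. Call an instance \emph{regular} if it satisfies Assumptions~\ref{as:div} and~\ref{as:ties} and its actions have norms bounded away from zero.

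\begin{prop}\label{prop:small}
There are a regular instance and a constant $c>0$ such that $\Regret(T,\SG)\ge c\min\{T,\alpha^{-2}\}$ for all $T\ge2$ and $\alpha\le1/4$.
\end{prop}

\begin{proof}
Take $\Ts=(1/2,1/2)$ and $\cA=\{\frac34\ee_1,X\ee_2\}$, with $X$ uniform on $[1/2,1]$. Then $H$ is diagonal and positive definite, and $\Delta=|X-3/4|/2$. Assumption~\ref{as:ties} holds with mass $4$ on each ordering of $\{\frac34\ee_1,\frac34\ee_2\}$. Since $I\preceq V_t\preceq tI$, all widths lie in $[\rho/(2\sqrt t),\rho]$. By Lemma~\ref{lem:round}(c), SG is greedy in all rounds $t\le1/(4\alpha^2)$.

Condition on all action sets and on the first action, which lies on some axis $j$. Let $x_s\ge1/2$ be the length of the action offered on that axis in round $s$. While greedy stays on axis $j$, the estimate of the other coordinate is zero, and the estimate of coordinate $j$ has the sign of $\sum_{s<t}x_s(x_s/2+\varepsilon_s)$. For $t\ge2$ these sums have the law of a Brownian motion with drift $1/2$ observed at the times $\sum_{s<t}x_s^2\ge1/4$. Such a motion is positive throughout $[1/4,\infty)$ with a universal probability $p_0>0$.

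So, with conditional probability at least $p_0$, greedy never leaves axis $j$. Staying on either axis costs $1/32$ per round on average. The regret is thus at least $\frac{p_0}{32}\big(\min\{T,\lfloor1/(4\alpha^2)\rfloor\}-1\big)$.
\end{proof}

\begin{cor}\label{cor:schedule}
Run SG with a rate $\alpha_T$ that depends only on $T$.
\begin{enumerate}
\item[(a)] If $\alpha_T\to0$ and $\alpha_T\ge\log\log T/\sqrt{\log T}$ for large $T$, then the regret is $O(\log T)$ on every regular instance.
\item[(b)] If the regret is $O(\log T)$ on every regular instance, then $\alpha_T\to0$ and $\alpha_T=\Omega(1/\sqrt{\log T})$.
\end{enumerate}
\end{cor}

\begin{proof}
On a regular instance $\omega$ is bounded above and away from zero on the actions, so $\alpha_c>0$. Part (a) follows from Theorem~\ref{thm:main}(b). For (b), suppose that a subsequence of $\alpha_T$ tends to some $\alpha>0$. Choose $p$ in Example~\ref{ex:two} so that $\alpha_c<\alpha$. By Theorem~\ref{thm:main}(a), the regret is of order $\log^2T$ along that subsequence, a contradiction. The lower bound on $\alpha_T$ follows from Proposition~\ref{prop:small}.
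\end{proof}

\begin{rem}
By Corollary~\ref{cor:schedule}(a) and \eqref{eq:known}, SG can have logarithmic regret on all regular instances while its worst-case bound exceeds that of OFUL by an arbitrarily slowly growing factor. By Corollary~\ref{cor:schedule}(b) and Theorem~\ref{thm:worst}(a), no choice of $\alpha_T$ makes this factor bounded. Two gaps remain open: the factor $\log\log T$ between the two parts of the corollary, and the factor $\sqrt{\log T}$ in the worst-case regret for action sets fixed in advance.
\end{rem}

\begin{thebibliography}{99}\small

\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi2011}
Abbasi-Yadkori Y, P\'al D, Szepesv\'ari C (2011) Improved algorithms for linear stochastic bandits. \emph{Advances in Neural Information Processing Systems} 24.

\bibitem[Bastani and Bayati(2020)]{bb2020}
Bastani H, Bayati M (2020) Online decision making with high-dimensional covariates. \emph{Operations Research} 68(1).

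\bibitem[Bastani et~al.(2021)]{bbk2021}
Bastani H, Bayati M, Khosravi K (2021) Mostly exploration-free algorithms for contextual bandits. \emph{Management Science} 67(3).

\bibitem[Ben~Yahmed et~al.(2026)]{benyahmed2026}
Ben Yahmed A, Abeille M, Janz D, Calauz\`enes C (2026) Does LinUCB need valid confidence sets? arXiv:2611.04641.

\bibitem[Carpentier et~al.(2020)]{carpentier2020}
Carpentier A, Vernade C, Abbasi-Yadkori Y (2020) The elliptical potential lemma revisited. arXiv preprint.

\bibitem[Goldenshluger and Zeevi(2013)]{gz2013}
Goldenshluger A, Zeevi A (2013) A linear response bandit problem. \emph{Stochastic Systems} 3(1).

\bibitem[Hamidi and Bayati(2020a)]{hb2020a}
Hamidi N, Bayati M (2020a) A general theory of the stochastic linear bandit and its applications. arXiv:2002.05152.

\bibitem[Hamidi and Bayati(2020b)]{hb2020b}
Hamidi N, Bayati M (2020b) On frequentist regret of linear Thompson sampling. arXiv:2006.06790.

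\bibitem[Kalvit and Zeevi(2021)]{kalvit2021}
Kalvit A, Zeevi A (2021) A closer look at the worst-case behavior of multi-armed bandit algorithms. arXiv:2106.02126.

\bibitem[Kannan et~al.(2018)]{kannan2018}
Kannan S, Morgenstern J, Roth A, Waggoner B, Wu ZS (2018) A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. arXiv:1801.03423.

\bibitem[Lattimore(2023)]{lattimore2023}
Lattimore T (2023) A lower bound for linear and kernel regression with adaptive covariates. \emph{Conference on Learning Theory}.

\bibitem[Li et~al.(2019)]{li2019}
Li Y, Wang Y, Zhou Y (2019) Nearly minimax-optimal regret for linearly parameterized bandits. arXiv:1904.00242.

\bibitem[Liu et~al.(2026)]{liu2026}
Liu Y, Tan VYF, Xu Y (2026) Sampling allocation of LinUCB: Optimal design limits in the small-gap regime. arXiv:2610.06213.

\bibitem[Luo and Bayati(2023)]{luo2023}
Luo Y, Bayati M (2023) Geometry-aware approaches for balancing performance and theoretical guarantees in linear bandits. arXiv:2306.14872.

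\bibitem[Song and Zhou(2022)]{song2022}
Song Y, Zhou M (2022) Truncated LinUCB for stochastic linear bandits. arXiv:2202.11735.

\end{thebibliography}

\appendix
\section{Additional Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:expansion}}

The sieve first makes the estimate accurate to within a constant. From then on the greedy action is often informative, and SG selects an action that is at least as wide.

\emph{Step 1: comparison with the optimal action.} On $\mathcal E$ we have $\B_s\le\M(\As_s)$. Since $\Lo_s(\At_s)\le\B_s$ and $\At_s$ is in the sieve, \eqref{eq:slack} gives
\[
2\W_s(\At_s)\ge\U_s(\At_s)-\B_s\ge\alpha\big(\U_s(\As_s)-\B_s\big)\ge\alpha(\rho-\rho_0)\|\As_s\|_{\Sigma_s}.
\]
For fixed $d$ and $T\ge2$, we have $\rho-\rho_0\ge c\rho$. So on $\mathcal E$,
\begin{equation}\label{eq:compare}
\|\At_s\|_{\Sigma_s}\ge c\alpha\|\As_s\|_{\Sigma_s}\quad\text{for all }s\le T .
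\end{equation}

\emph{Step 2: a rough estimate.} Fix $t\in[t_\alpha,T]$, where we take $K\ge8$, and let $n=\lceil t/2\rceil$. The following three events hold together with probability at least $1-Ct^{-3}$:
\[
\mathcal E,\qquad \sum_{s<n}\As_s(\As_s)^\top\succeq ctI,\qquad \max_{s\le t}\beta_s^2\le C\log t .
\]
For the second we apply Hoeffding's inequality to each entry, and for the third we use \eqref{eq:conf} with $x=3\log t$. Work on their intersection. Since $\Sigma_n\preceq\Sigma_s$ for $s<n$, \eqref{eq:compare} and \eqref{eq:ell} give
\[
ct\,\tr\Sigma_n\le\sum_{s<n}\|\As_s\|_{\Sigma_s}^2\le C\alpha^{-2}\log t .
\]
Consequently, for $n\le s\le t$,
\[
\|\Th_s-\Ts\|^2\le\beta_s^2\tr\Sigma_n\le\frac{C\log^2t}{\alpha^2t}\le\frac{C(4+\log K)^2}{K}.
\]
The last step uses $t\ge t_\alpha$ and the fact that $\log^2t/t$ decreases for $t\ge8$. Put $z_0=\upsilon/(4c_0)$, and choose $K$ so large that this bound gives $\|\Th_s-\Ts\|\le z_0/2$.

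\emph{Step 3: linear growth.} The ratio $J_s=\|\As_s\|_{\Sigma_s}^2/\tr\Sigma_s$ lies in $[0,1]$. Its mean given the past is $\tr(\Sigma_sH)/\tr\Sigma_s\ge\upsilon$, so $J_s\ge\upsilon/2$ with conditional probability at least $\upsilon/2$. Call round $s$ \emph{favorable} if $J_s\ge\upsilon/2$ and $\Delta_s>z_0$. By the margin condition, each round is favorable with conditional probability at least $\upsilon/4$, whatever the past. By Azuma's inequality, at least $ct$ of the rounds $n\le s<t$ are favorable, except with probability $Ce^{-ct}$.

On the event of Step 2, $\As_s$ is the only greedy action in each of these favorable rounds. For SG, Lemma~\ref{lem:round}(b) then gives $\|\At_s\|_{\Sigma_s}^2\ge(\upsilon/2)\tr\Sigma_s$. By the Sherman--Morrison formula and $\|\At_s\|\le1$,
\[
\tr\Sigma_s-\tr\Sigma_{s+1}=\frac{\|\Sigma_s\At_s\|^2}{1+\|\At_s\|_{\Sigma_s}^2}\ge\frac12\|\At_s\|_{\Sigma_s}^4\ge\frac{\upsilon^2}8(\tr\Sigma_s)^2 .
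\]
Thus $1/\tr\Sigma_s$, which never decreases, increases by at least $\upsilon^2/8$ in each such round. For a general sieved policy, \eqref{eq:compare} gives an increase of at least $c\alpha^4$ instead. In both cases $\lambda_{\min}(V_t)\ge1/\tr\Sigma_t\ge c_2t$. Finally, $\beta_t\le\rho$ on $\mathcal E$. \qed

\subsection{Proof of Lemma~\ref{lem:widths}}

On $\cG_t$ all confidence intervals contain the true means, and all widths are at most $h_t/\sqrt{c_2}$. If $\U_t(A)\ge\B_t\ge\Lo_t(\As_t)$, then
\[
\M(\As_t)-\M(A)\le2\W_t(\As_t)+2\W_t(A)\le4h_t/\sqrt{c_2}.
\]
This proves (a) with $C_2=4/\sqrt{c_2}$.

Let $N_t$ count the rounds $s<t$ with $\At_s\ne\As_s$. By (a),
\[
N_t\le t_\alpha+\sum_{t_\alpha\le s<t}\II(\cG_s^c)+\sum_{s<t}\II(\Delta_s\le C_2h_s).
\]
By Lemma~\ref{lem:expansion} and Minkowski's inequality, the first sum has $L^2$ norm at most $C\sum_ss^{-3/2}\le C$. The second is a sum of independent indicators with total mean at most $C\rho\sqrt t$, so its $L^2$ norm is also at most $C\rho\sqrt t$.

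Let $\zeta_t=\|V_t/t-H\|$. Then
\[
t\zeta_t\le1+2N_t+\Big\|\sum_{s<t}\big(\As_s(\As_s)^\top-H\big)\Big\| .
\]
The last sum has expected squared Frobenius norm at most $t$. Therefore
\begin{equation}\label{eq:zeta}
\E[\zeta_t^2]\le C\Big(\frac{t_\alpha^2}{t^2}+\frac{\rho^2}t\Big).
\end{equation}

On $\cG_t$, the identity $t\Sigma_t-H^{-1}=t\Sigma_t(H-V_t/t)H^{-1}$ gives $\|t\Sigma_t-H^{-1}\|\le\zeta_t/(c_2\upsilon)$. Also $\omega(A)\ge\|A\|$, because $H\preceq I$. Using $|\sqrt x-\sqrt y|\le|x-y|/\sqrt y$ with $y=\omega(A)^2$, we obtain
\[
|\W_t(A)-h_t\omega(A)|\le\frac{h_t\zeta_t}{c_2\upsilon}\qquad\text{for }\|A\|\le1,
\]
the case $A=0$ being trivial.

Next, $\Th_t-\Ts=\Sigma_t(S_t-\Ts)$, where $S_t=\sum_{s<t}\At_s\varepsilon_s$ is a martingale with $\E\|S_t\|^2\le t$. So (b) holds with
\[
\eta_t=\frac{1+\|S_t\|}{c_2t}+\frac{h_t\zeta_t}{c_2\upsilon}.
\]
By \eqref{eq:zeta},
\[
\sum_{t=t_0}^T\E[\eta_t^2]\le C\sum_{t=t_0}^T\Big(\frac1t+\frac{\rho^2t_\alpha^2}{t^3}+\frac{\rho^4}{t^2}\Big)\le C(\log T+\rho^2),
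\]
since $t_0\ge\max\{t_\alpha,\rho^2\}$. As $\rho^2\le C\log T$, this proves (c). \qed

\end{document}
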